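# Sharp Time Horizons for the Gaussian Comparison of Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panahi's Gaussian comparison theorem replaces a training algorithm on $m$ Gaussian samples by a surrogate dynamical system, at the price of a perturbation. The surrogate was proposed as a route to finite-size refinements of dynamic mean-field (DMF) theory. We determine for how many steps it can be trusted. For gradient descent on least squares, the horizon is $m^{2/5}$, and we compute the crossover function at this scale. The unrefined DMF expression stays accurate for $m^{2/3-\varepsilon}$ steps. Polynomial extrapolation from $r$ values of the noise parameter extends the horizon by a factor of order $r^{3/5}$, and no more. For regularized convex losses, the error after $L$ steps, minimized over all parameters of the surrogate, is of order $\sqrt{L/m}$. Finally, for possibly nonconvex perceptrons in a range of aspect ratios, the surrogate eventually trains on a dataset whose covariance is at least doubled.

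## 1 Introduction

Much of the precise theory of training in machine learning holds the number $L$ of steps fixed while the number $m$ of samples and the model size $n$ grow. DMF theory describes this limit [5, 6]. Training runs are long, however, and a finite-dimensional theory is most needed when $L$ grows with $m$.

Panahi [1] proposed such a theory, modeled on Gordon's comparison theorem [10]. An *alternative process*, which involves no random data matrix, has exactly the law of a perturbed version of the training dynamics. The perturbation has parameters $\sigma>0$ and $z\in\mathbb R$, and it vanishes only at the inadmissible point $\sigma=0$, $z^2=-1$. It is shown in [1] to be negligible for fixed $L$. Finite-size corrections are computed there by extrapolating in $z^2$, and regimes with $L$ of order $m$ are raised for future study.

In this paper, we find how far the comparison can be taken in $L$. Our contributions are the following.

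1. We identify the alternative process at $\sigma\to0$ with training on a dataset that drifts as it is queried (Proposition 1).
2. For least squares, we prove that the ratio of its loss to the true loss converges to an explicit function of $(1+z^2)L^{5/2}/m$ (Theorem 1). The surrogate therefore fails polynomially *earlier* than the DMF expression it is meant to refine.
3. We show that polynomial extrapolation from $r$ real values of $z$ has horizon of order $r^{3/5}m^{2/5}$. The two-point rule of [1] eventually predicts a negative squared loss (Corollary 1).
4. For regularized convex losses, we prove a lower bound of order $\sqrt{L/m}$ on the error that holds for all $\sigma$ and $z$, with a matching upper bound (Theorem 2).
5. For general perceptrons whose dimension $n$ lies between the largest class size and $m$, we identify the process exactly after $n$ steps. Its small-step limit is the gradient flow of the wrong dataset (Theorem 3).

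## 2 Problem formulation

We use the setting of [1, Section 6], with one weight vector and identity class covariances. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the problem and may change from line to line.

### 2.1 Data Model

The labels $y_i$ lie in a finite set $\mathcal Y$ and are treated as fixed. The matrix $X\in\mathbb R^{n\times m}$ has independent columns $x_i\sim N(\hat x(y_i),I)$. We write $\hat X=\mathbb EX$ and $\tilde X=X-\hat X$. Class $y$ has $m_y$ samples, and a subscript $y$ denotes restriction to these samples. In asymptotic statements, $\gamma=n/m$ is fixed.

### 2.2 Training Algorithms

At step $l=0,\dots,L$, an algorithm makes queries $\theta(l)\in\mathbb R^n$ and $\omega(l)\in\mathbb R^m$, and receives

$$p(l)=X^\top\theta(l),\qquad q(l)=\tfrac1mX\omega(l).\tag{1}$$

The order is $\theta(l)\to p(l)\to\omega(l)\to q(l)$, and each query is a differentiable function of the earlier responses. Our main case is gradient descent with step size $\eta>0$, weight decay $\mu\ge0$ and a fixed unit vector $\theta(0)$:

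$$\omega_i(l)=\omega(p_i(l),y_i),\qquad \theta(l+1)=(1-\eta\mu)\theta(l)-\eta q(l).\tag{2}$$

Here $\omega(\cdot,y)$ is the derivative of the loss.

A trajectory is $\xi=(q(l),p(l))_{l\le L}$, and $\xi_\phi$ denotes the true one. As in [1, Theorem 2], the norm of $\xi$ is the largest of the numbers $\|q(l)\|$ and $\|p(l)\|/\sqrt m$. We write $d_{\rm BL}(\xi,\xi')$ for the supremum of $|\mathbb Eh(\xi)-\mathbb Eh(\xi')|$ over 1-Lipschitz functions $h$ with values in $[0,1]$.

## 3 Main Result

### 3.1 Alternative Process

We first recall the construction of [1]. Fix $\sigma>0$ and $z\in\mathbb R$, and put $\tau=\sqrt{1+z^2}\ge1$. Let $\Theta$ and $\Omega_y$ have columns $\theta(l)$ and $\omega_y(l)$. Let $A=(a_{kl})$ and $A_y=(a^y_{jl})$ be upper triangular with positive diagonals, and such that

$$A^\top A=\Theta^\top\Theta+\sigma^2I,\qquad A_y^\top A_y=\tfrac1m\Omega_y^\top\Omega_y+\sigma^2I.$$

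Denote the columns of $\Theta A^{-1}$ by $u_k$ and those of $\Omega_yA_y^{-1}/\sqrt m$ by $v^y_j$. The definitions give

$$\theta(l)=\sum_{k\le l}a_{kl}u_k,\qquad \sum_ku_ku_k^\top\preceq I,\qquad a_{kl}=u_k^\top\theta(l)\quad(k<l),\tag{3}$$

and the same relations hold for $\omega_y(l)/\sqrt m$, $v_j^y$ and $a^y_{jl}$.

The alternative trajectory $\xi_\psi$ is obtained by replacing (1) with

$$\begin{aligned}
p_y(l)&=\hat X_y^\top\theta(l)+\sum_{k\le l}a_{kl}\mathbf h^y_k+\sum_{j<l}v^y_j\Big[\langle\mathbf g^y_j,\theta(l)\rangle+\sigma W^y_{lj}+z(\Gamma_y^\top A)_{jl}\Big],\\
q(l)&=\frac{\hat X\omega(l)}m+\frac1{\sqrt m}\sum_y\bigg(\sum_{j\le l}a^y_{jl}\mathbf g^y_j+\sum_{k\le l}u_k\Big[\frac{\langle\mathbf h^y_k,\omega_y(l)\rangle}{\sqrt m}+\sigma W^y_{kl}+z(\Gamma_yA_y)_{kl}\Big]\bigg).
\end{aligned}\tag{4}$$

The perturbed trajectory $\xi'_\phi$ is obtained by replacing (1) with

$$\begin{aligned}
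p_y(l)&=X_y^\top\theta(l)+\sigma\mathbf V_y(l)+\tau\sum_{j<l}v^y_j(\Gamma_y^\top A)_{jl},\\
q(l)&=\frac{X\omega(l)}m+\frac1{\sqrt m}\sum_y\Big(\sigma\mathbf U^y(l)+\tau\sum_{k\le l}u_k(\Gamma_yA_y)_{kl}\Big).
\end{aligned}\tag{5}$$

The arrays $\mathbf g,\mathbf h,\mathbf U,\mathbf V,W,\Gamma$ have independent standard Gaussian entries and are independent of $X$.

**Comparison theorem** ([1, Theorem 1]). *For every $\sigma>0$ and $z\in\mathbb R$, the trajectories $\xi_\psi$ and $\xi'_\phi$ have the same law.*

The prescription in [1] is to let $\sigma\to0$. To describe this limit, let $Z$ be an independent copy of $\tilde X$. Let $P_l$ project onto the span of $\theta(0),\dots,\theta(l)$. Let $Q_l$ be block diagonal, with block $y$ projecting onto the span of $\omega_y(0),\dots,\omega_y(l)$, and let $Q_{-1}=0$. We define $\xi^z$ by replacing (1) with

$$p(l)=(X+\tau P_lZQ_{l-1})^\top\theta(l),\qquad q(l)=\tfrac1m(X+\tau P_lZQ_l)\,\omega(l).\tag{6}$$

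Thus noise is added permanently to the part of the dataset that has been explored. We call $\xi^z$ *regular* if, almost surely, these spans have the maximal dimensions $\min(l+1,n)$ and $\min(l+1,m_y)$ for every $l\le L$.

**Proposition 1.** *If $\xi^z$ is regular, then $\xi_\psi$ converges in law to $\xi^z$ as $\sigma\to0$. If the query maps are also Lipschitz, all moments converge.*

**Lemma 1.** *Consider (2) with $n\le m$, and suppose that all level sets of each $\omega(\cdot,y)$ have Lebesgue measure zero. Then $\xi^z$ is regular for $L<n$. If $\max_ym_y\le n$, it is regular for every $L$.*

Both statements are proved in Appendix A.

### 3.2 Main Theorem

Take a single class with mean zero, $\omega(p,y)=p$ and $\mu=0$. Then (2) is gradient descent for noiseless least squares, with $\theta$ measured from the solution. The training loss is $\mathcal E_L(\xi)=\|p(L)\|^2/m$.

Let $\gamma\in(0,1)$, and let $\nu_\gamma$ be the Marchenko–Pastur law, with edges $\lambda_\pm=(1\pm\sqrt\gamma)^2$. Fix $0<\eta<1/\lambda_+$. The DMF value of the loss, which is its limit as $m\to\infty$ for fixed $L$, is

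$$\bar{\mathcal E}_L=\int\lambda(1-\eta\lambda)^{2L}\,d\nu_\gamma(\lambda).$$

Put

$$\rho=1-\eta\lambda_-,\qquad c_*=\frac{\lambda_-}{\sqrt\pi\,\gamma^{1/4}}\Big(\frac\eta\rho\Big)^{3/2}.$$

We next define the crossover function, which depends on neither $\gamma$ nor $\eta$. Take points $0<t_1<\dots<t_{2k}<2$ and a noncrossing pairing $\mathcal P$ of them. Each pair $e\in\mathcal P$ spans an interval $[t_e^-,t_e^+]$. Let $S_e$ be the length of the part of this interval not covered by pairs nested inside $e$. Let $S_0$ be the length of the part of $[0,2]$ covered by no pair. Define

$$F(x)=1+\sum_{k\ge1}f_kx^k,\qquad f_k=\sum_{\mathcal P}\int\Big(\frac2{S_0}\Big)^{3/2}\prod_{e\in\mathcal P}\frac{\min(t_e^-,\,2-t_e^+)}{\sqrt{S_e}}\;dt_1\cdots dt_{2k}.\tag{7}$$

**Theorem 1.** *Let $m\to\infty$ and $L=L_m\to\infty$.*

1. *If $c_*L^{5/2}/m\to\kappa\in[0,\infty)$, then for every $z\in\mathbb R$, in mean square,*
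$$\frac{\mathcal E_L(\xi^z)}{\bar{\mathcal E}_L}\to F\big((1+z^2)\kappa\big),\qquad\frac{\mathcal E_L(\xi_\phi)}{\bar{\mathcal E}_L}\to1 .$$
2. *We have $f_1=\pi/\sqrt2$ and $(8k^{3/2})^{-k}\le f_k\le(Ck^{-3/2})^k$. Hence $F$ is entire, $F(x)>1$ for $x>0$, and $\log F(x)\asymp x^{2/3}$ as $x\to\infty$.*
3. *If $L\le m^{2/3-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathcal E_L(\xi_\phi)/\bar{\mathcal E}_L\to1$ in probability.*

The surrogate thus predicts the loss when $L=o(m^{2/5})$, and it is wrong at every positive multiple of $m^{2/5}$. Its loss concentrates on the wrong value, so averaging over simulations does not help.

The theorem concerns relative error because the loss decays exponentially. For an example in $d_{\rm BL}$, divide the queries of step $l$ by $\bar{\mathcal E}_l^{1/2}$. This gives another linear first-order algorithm with the same spans. For it, the function $\min\big(1,\big|\|p(L)\|/\sqrt m-1\big|\big)$ separates $\xi^z$ from $\xi_\phi$ by a constant whenever $\kappa>0$.

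### 3.3 Cost of Eliminating $z$

Let $H(z)=\lim_{\sigma\to0}\mathbb E\,\mathcal E_L(\xi_\psi)=\mathbb E\,\mathcal E_L(\xi^z)$. Fix real nodes $z_1,\dots,z_r$ with distinct squares. Interpolate the values $H(z_i)$ by a polynomial in $z^2$ of degree less than $r$, and let $\hat H_r$ be its value at $z^2=-1$. The rule $2H(0)-H(1)$ of [1, Section 6.2] is a case with $r=2$.

**Corollary 1.** *In the regime of part 1 of Theorem 1,*

$$\frac{\hat H_r}{\mathbb E\,\mathcal E_L(\xi_\phi)}\to1+(-1)^{r-1}R,\qquad\text{where}\quad R\ge\Big(\frac{\kappa}{8r^{3/2}}\Big)^r$$

*for every choice of nodes. Conversely, there is an absolute constant $c>0$ such that $R\le2^{-r}$ when all $|z_i|\le1$ and $\kappa\le cr^{3/2}$.*

The best horizon with $r$ nodes is therefore of order $r^{3/5}m^{2/5}$. For $r=2$ and $\kappa\ge23$, the predicted loss is negative for large $m$.

*Proof.* Put $\tau_i^2=1+z_i^2$. Interpolation at the points $\tau_i^2$ reproduces the monomial $s^k$ when $k<r$. When $k\ge r$, Newton's remainder formula shows that the interpolant at $s=0$ equals $(-1)^{r-1}\mathfrak m_{k-r}\prod_i\tau_i^2$. Here $\mathfrak m_j$ is the sum of all monomials of degree $j$ in $\tau_1^2,\dots,\tau_r^2$. By Theorem 1, the limit holds with

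$$R=\prod_i\tau_i^2\sum_{k\ge r}f_k\kappa^k\,\mathfrak m_{k-r}.$$

All terms are nonnegative, so $R\ge f_r\kappa^r$. If all $\tau_i^2\le2$, then

$$R\le\sum_{k\ge r}\binom{k-1}{r-1}f_k(2\kappa)^k\le\sum_{k\ge r}(C\kappa r^{-3/2})^k.\qquad\square$$

## 4 Approximation Error in Large Problems

One may hope to control the drift by keeping $\sigma$ positive. The next result shows that no choice of parameters removes it.

**Assumption 1.** The algorithm is (2) with $\mu>0$, and $\|\hat x(y)\|\le C_0$ for all $y$. Each $\omega(\cdot,y)$ has a continuous derivative with values in $(0,C_0]$, and $\omega(0,y)\ne0$. The step size is fixed and satisfies $\eta\le1/(\mu+C_0C_1^2)$, where $C_1=C_0+2+\sqrt\gamma$.

This covers the regularized logistic and squared losses with labels $\pm1$, for every $\gamma>0$.

**Theorem 2.** *Under Assumption 1, let $m$ be large and $C\log m\le L\le m$. There is a 1-Lipschitz function $h$ with values in $[0,1]$ such that*

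$$\mathbb Eh(\xi_\phi)\ge c\sqrt{L/m},\qquad\sup_{\sigma>0,\;z\in\mathbb R}\mathbb Eh(\xi_\psi)\le e^{-cL}.\tag{8}$$

*Moreover, $d_{\rm BL}(\xi_\psi,\xi_\phi)\le C(\sigma+\tau\sqrt{L/m})$ for all $\sigma,z$. Consequently,*

$$\inf_{\sigma>0,\;z\in\mathbb R}d_{\rm BL}(\xi_\psi,\xi_\phi)\asymp\sqrt{L/m}.$$

The proof is in Appendix B. Because one function $h$ works for all parameters, (8) also limits every linear extrapolation scheme. Any signed combination of the values $\mathbb Eh(\xi_\psi)$ that recovers $\mathbb Eh(\xi_\phi)$ within a factor of two needs weights of total size $e^{cL}$.

Once the whole space has been explored, the error can be described exactly, without convexity.

**Theorem 3.** *Assume the conditions of Lemma 1, with $\max_ym_y\le n\le m$. From step $n$ onward, $\xi^z$ follows (1) and (2) with $X$ replaced by $X^*=X+\tau Z$. This is a Gaussian mixture with the original means and with covariance $(2+z^2)I$.*

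*If $\omega$ is also Lipschitz, then for fixed $m,n$ and $T>0$, the iterate $\theta(\lfloor T/\eta\rfloor)$ of $\xi^z$ converges in probability as $\eta\to0$. Its limit is the gradient flow on $X^*$ at time $T$, started from $\theta(0)$.*

*Proof.* By Lemma 1, $P_l=I$ and $Q_{l-1}=I$ for $l\ge n$, which gives the first statement. The matrices in (6) have norm at most $\|X\|+\tau\|Z\|$, so the first $n$ steps move $\theta$ by $O(\eta)$. The remaining steps are Euler's scheme for a Lipschitz vector field. $\square$

The condition on the dimensions holds in the experiments of [1] with $\gamma=1$.

## 5 Proof of Theorem 1

The exponent has a heuristic explanation. On the first $L$ query directions, the Hessian is a nearly constant tridiagonal matrix. About $\sqrt L$ of its eigenvalues lie within $1/L$ of the lower edge. The drift couples them through entries of size $m^{-1/2}$ and moves them by about $L^{1/4}m^{-1/2}$. This reaches $1/L$ when $L\asymp m^{2/5}$.

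We now give the proof. In Sections 5.1–5.4 we assume $c_*L^{5/2}/m\to\kappa$ and write $\vartheta=\tau/\sqrt m$, so that $\vartheta^2L^{5/2}$ is bounded.

### 5.1 Bidiagonal Form

We use the bidiagonal model of a Gaussian matrix [16, 9]. There are orthonormal families $u_0=\theta(0),u_1,\dots,u_{n-1}$ and $v_0,\dots,v_{n-1}$, determined by $X$, such that $X=\sqrt m\sum_{k,j}B_{kj}u_kv_j^\top$. The matrix $B$ is lower bidiagonal and, after a choice of signs,

$$B_{kk}\sim\chi_{m-k}/\sqrt m,\qquad B_{k+1,k}\sim-\chi_{n-1-k}/\sqrt m .$$

The extra terms in (6) stay within the spans of the queries already made. By induction, $\theta(l)\in\operatorname{span}(u_0,\dots,u_l)$ and $p(l)\in\operatorname{span}(v_0,\dots,v_l)$. By Lemma 1, $P_l$ and $Q_l$ project onto exactly these spaces.

The matrix $\Gamma=(u_k^\top Zv_j)$ is standard Gaussian and independent of $B$. Let $\Pi_l$ project onto the coordinates $0,\dots,l$, and put

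$$D_l=B+\vartheta\,\Pi_l\Gamma\Pi_{l-1},\qquad\Phi_l=I-\eta(B+\vartheta\,\Pi_l\Gamma\Pi_l)D_l^\top.$$

With $e_0$ the first coordinate vector, we obtain

$$\mathcal E_L(\xi^z)=e_0^\top\Phi_0^\top\cdots\Phi_{L-1}^\top\,(D_LD_L^\top)\,\Phi_{L-1}\cdots\Phi_0\,e_0.\tag{9}$$

Setting $\vartheta=0$ gives $\mathcal E_L(\xi_\phi)$, and the argument below covers this case too. Number the $2L+1$ factors of (9) by $t=0,\dots,2L$, from right to left. The projections in factor $t$ have rank $\min(t,2L-t)+O(1)$.

Let $\bar B$ be the half-infinite matrix with diagonal $1$ and subdiagonal $-\sqrt\gamma$. Only the first $3L$ columns of $B$ affect (9). We therefore make $B$ half-infinite and equal to $\bar B$ beyond these columns. Put $\delta=\max_{i,j}|B_{ij}-\bar B_{ij}|$. Gaussian concentration and a union bound give

$$\Pr\big(\delta>C\sqrt{\log m/m}+s\big)\le e^{-ms^2/2}\qquad(s\ge0).$$

Since $L=O(m^{2/5})$, it follows that

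$$\mathbb Ee^{C\delta L}\to1\quad\text{for every fixed }C.\tag{10}$$

### 5.2 A Killed Random Walk

Let $K=(I-\eta\bar B\bar B^\top)/\rho$ and $\alpha=\eta\sqrt\gamma/\rho\in(0,1/4)$. The matrix $K$ is symmetric and tridiagonal. Its off-diagonal entries are $\alpha$, and its diagonal entries are $1-2\alpha$, except that $K_{00}=1-2\alpha+\alpha\sqrt\gamma<1-\alpha$.

Thus $K$ is nonnegative and is dominated entrywise by the lazy walk on $\mathbb Z$ folded at $-1/2$. This gives

$$(K^s)_{ij}\le C(1+s)^{-1/2}.\tag{11}$$

By Azuma's maximal inequality, the paths of $O(L)$ steps that move farther than $L^{2/3}$ from a given starting point have total weight $O(e^{-cL^{1/3}})$.

The spectral measure of $\bar B\bar B^\top$ at $e_0$ is $\nu_\gamma$, whose density vanishes like a square root at $\lambda_-$. Laplace's method gives a constant $c_0>0$ such that, for each fixed $r\ge0$,

$$e_0^\top(\bar B\bar B^\top)^rK^se_0\sim c_0\lambda_-^r\,s^{-3/2}\qquad(s\to\infty).\tag{12}$$

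In particular, $\bar{\mathcal E}_L\sim c_0\lambda_-\rho^{2L}(2L)^{-3/2}$.

We need two more entrywise facts. First, $I$, $|\bar B|$, $|\bar B^\top|$ and $|\bar B\bar B^\top|$ are at most $CK$. Second, every entry of $B$, $BB^\top$ and $I-\eta BB^\top$ differs from its version with $\bar B$ by a relative error of at most $e^{C\delta}-1$.

### 5.3 Bounding the Wick Expansion

Expand (9) in powers of $\vartheta$. Each term is a *word*

$$\vartheta^j\,e_0^\top M_jG_jM_{j-1}\cdots G_1M_0\,e_0,\qquad j\le4L+2.$$

The *letters* $G_i\in\{\Gamma,\Gamma^\top\}$ come from factors $t_1\le\dots\le t_j$. The *segments* $M_i$ collect all the matrices and scalars between the letters. Define the gaps $s_i=t_{i+1}-t_i$, where $t_0=0$ and $t_{j+1}=2L$. The gaps and the types of the letters determine the word.

Apart from projections, $M_i$ contains at most $s_i+1$ matrices from the list $B$, $B^\top$, $BB^\top$, $I-\eta BB^\top$. At least $s_i-2$ of them are of the last kind. Hence, entrywise,

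$$|M_i|\le Ce^{C\delta(s_i+1)}\rho^{s_i}K^{s_i+1}.\tag{13}$$

By Wick's formula, $\mathbb E[\mathcal E_L\mid B]$ is a sum over words and over pairings of their letters. Likewise, $\operatorname{Var}(\mathcal E_L\mid B)$ is a sum over two words and over the pairings that connect them. A pairing chains the segments, possibly transposed, into traces and into products $e_0^\top\cdots e_0$. We call these *loops* and *strands*. There are as many strands as words.

Suppose that there are $k$ pairs and $w$ loops. We count loops by the usual surface argument [14]. Close each word into a disc by a mark representing $e_0e_0^\top$. Attach a band for each pair, twisted if its two letters have the same type. The loops are the unmarked boundary components. Capping all boundary components gives a closed connected surface, whose Euler characteristic is at most two, with equality only for the sphere. We conclude the following.

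- For one word, $1-k+(w+1)\le2$, so $w\le k$. Equality holds exactly when the pairing is noncrossing and each pair joins $\Gamma$ with $\Gamma^\top$. We call such terms *planar*.
- For two connected words, at least one boundary component is marked. Thus $2-k+(w+1)\le2$, so $w\le k-1$.

Now let $k\ge1$, and set aside the scalar factors in (13). Every loop contains a projection of rank at most $L+1$. By (11), the loop is at most $CL(1+s)^{-1/2}$, where $s$ is any one of its gaps. Every strand contains two end segments of words, with gaps $s$ and $s'$. By (12), it is at most $C(1+s)^{-3/4}(1+s')^{-3/4}$.

Set $\beta_i=3/4$ on the end segments, $\beta_i=1/2$ on one chosen segment of each loop, and $\beta_i=0$ elsewhere. A term with one word is then bounded in absolute value by

$$e^{C\delta L}\rho^{2L}(C\vartheta^2)^kL^w\prod_i(1+s_i)^{-\beta_i}.\tag{14}$$

For two words, the same bound holds with $\rho^{4L}$ in place of $\rho^{2L}$.

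To sum over the gaps, note that $(1+s)^{-\beta}$ is at most $C$ times the coefficient of $x^s$ in $(1-x)^{-(1-\beta)}$. For a word with $j\ge1$ letters, put $b=j+1-\sum_i\beta_i\ge1/2$. Since $b=O(L)$, Stirling's formula gives

$$\sum_{s_0+\dots+s_j=2L}\ \prod_i(1+s_i)^{-\beta_i}\le C^j\binom{2L+b-1}{2L}\le C^jL^{b-1}b^{-b}.\tag{15}$$

For one word, $b=2k-(w+1)/2\ge(3k-1)/2$. A fixed choice of types and pairing therefore contributes at most

$$e^{C\delta L}\,\bar{\mathcal E}_L\,(C\vartheta^2L^{5/2})^k\,k^{-3k/2}\,L^{-(k-w)/2}.\tag{16}$$

There are at most $(Ck)^k$ such choices, and $\sum_kC^kk^{-k/2}<\infty$. So the series for the conditional mean, divided by $e^{C\delta L}\bar{\mathcal E}_L$, has a summable bound that does not depend on $m$. Its nonplanar terms total $O(L^{-1/2})$.

For two connected words, the two exponents in (15) have sum $b=b_1+b_2=2k-1-w/2\ge(3k-1)/2$. Also $b_1^{-b_1}b_2^{-b_2}\le2^bb^{-b}$. The total power of $L$ is

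$$w+b-2\le\tfrac52k-3-\tfrac12 .$$

Summing as before, we get

$$\operatorname{Var}(\mathcal E_L\mid B)\le Ce^{C\delta L}L^{-1/2}\,\bar{\mathcal E}_L^{\,2}.\tag{17}$$

Finally, each term is a sum of products of $O(L)$ matrix entries, and (16) bounds the sum of their absolute values. Replacing $B$ by $\bar B$ thus changes the conditional mean by at most $C(e^{C\delta L}-1)\bar{\mathcal E}_L$. By (10) and (17), it remains to find the limit of the planar terms for each fixed $k$, with $B=\bar B$.

### 5.4 Planar Terms

The term with $k=0$ is $\bar{\mathcal E}_L$. Fix $k\ge1$ and a planar choice of types and pairing. We first keep only those positions for which every gap and every $|t_i-L|$ is at least $\varepsilon L$. In that case the letters come from distinct factors other than the middle one. They occur as $-\eta\vartheta\,\Pi\Gamma\Pi\bar B^\top$ or as $-\eta\vartheta\,\bar B\Pi\Gamma^\top\Pi$, where $\Pi$ stands for a projection of that factor. Define $t_e^\pm$, $S_e$ and $S_0$ as in (7), but on $[0,2L]$.

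*Loops.* Each pair $e$ closes one loop, made of the segments directly beneath it. This loop contains $S_e+O(1)$ copies of $K$. Since $\min(t,2L-t)$ is concave, the smallest rank among its projections is $\ell_e+O(1)$, where $\ell_e=\min(t_e^-,2L-t_e^+)$.

We discard the paths that move farther than $L^{2/3}$. Starting points above $\ell_e+2L^{2/3}$ then contribute nothing. Paths starting between $2L^{2/3}$ and $\ell_e-2L^{2/3}$ meet neither the boundary nor the projections. By (11), the remaining starting points contribute $O(L^{2/3}L^{-1/2})$.

Away from the boundary, $K$ has Fourier symbol $1-2\alpha(1-\cos\varphi)$, and $\bar B,\bar B^\top$ have symbols $1-\sqrt\gamma e^{\pm i\varphi}$. Laplace's method at $\varphi=0$ gives the loop the value

$$(1+o(1))\,\frac{\ell_e}{\sqrt{4\pi\alpha S_e}},$$

multiplied by $1-\sqrt\gamma=\sqrt{\lambda_-}$ for each $\bar B$ or $\bar B^\top$ that it contains.

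*The strand.* Its projections have rank at least $\varepsilon L$, so they can be removed with negligible error. An outermost pair has the form $\Gamma\bar B^\top\cdots\bar B\Gamma^\top$ or $\bar B\Gamma^\top\cdots\Gamma\bar B^\top$. After contraction, it leaves $I$ or $\bar B\bar B^\top$ in the strand. By (12), the strand has the value $(c_0+o(1))S_0^{-3/2}$, again multiplied by $\sqrt{\lambda_-}$ for each $\bar B$ or $\bar B^\top$.

*The sum.* The middle factor contributes $\lambda_-$. Each letter replaces a factor $\rho$ by $-\eta\vartheta\sqrt{\lambda_-}$. Uniformly over the positions kept, the term divided by $\bar{\mathcal E}_L$ is therefore

$$(1+o(1))\bigg(\frac{\eta^2\vartheta^2\lambda_-}{\rho^2\sqrt{4\pi\alpha}}\bigg)^k\Big(\frac{2L}{S_0}\Big)^{3/2}\prod_e\frac{\ell_e}{\sqrt{S_e}}.$$

Each noncrossing pairing has $2^k$ planar choices of types, and $2\eta^2\lambda_-/(\rho^2\sqrt{4\pi\alpha})=c_*$. The sum over positions and pairings is thus $(c_*\vartheta^2L^{5/2})^k$ times a Riemann sum for $f_k$, restricted by $\varepsilon$.

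All exponents $\beta_i$ in (14) are below one, so that bound is uniformly integrable on the rescaled simplex. The omitted positions therefore contribute a fraction of $\bar{\mathcal E}_L$ that vanishes as $L\to\infty$ and then $\varepsilon\to0$. The limit at order $k$ is $f_k(\tau^2\kappa)^k$. Dominated convergence, using (16), proves part 1.

### 5.5 The Coefficients

For $k=1$, put $s=S_0=t_1+2-t_2$. Integrating $\min(t_1,2-t_2)$ at fixed $s$ gives $s^2/4$. Hence

$$f_1=\frac{2^{3/2}}4\int_0^2\sqrt{\frac s{2-s}}\,ds=\frac\pi{\sqrt2}.$$

In general, there are at most $4^k$ noncrossing pairings. Each integrand in (7) is at most $C\prod_is_i^{-\beta_i}$, with the exponents of Section 5.3. Dirichlet's integral, with $\sum_i(1-\beta_i)=(3k-1)/2$, gives $f_k\le(Ck^{-3/2})^k$.

For the lower bound, keep only the pairing $(1,2)(3,4)\cdots(2k-1,2k)$. Restrict $t_i$ to the $i$th of $2k$ equal subintervals of $[1/2,3/2]$. This region has volume $(2k)^{-2k}$, and on it the integrand is at least $(\sqrt k/2)^k$. So $f_k\ge(8k^{3/2})^{-k}$. The two bounds give $\log F(x)\asymp x^{2/3}$, which proves part 2.

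### 5.6 The Original Dynamics

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $XX^\top/m$, and put $g(\lambda)=\lambda(1-\eta\lambda)^{2L}$. By rotation invariance, $\mathcal E_L(\xi_\phi)$ has the law of

$$\frac{\sum_i\zeta_i^2\,g(\lambda_i)}{\sum_i\zeta_i^2},$$

where the $\zeta_i$ are independent standard Gaussians, independent of the spectrum.

Divide $[\lambda_-,\lambda_+]$ into $n$ consecutive intervals of equal $\nu_\gamma$-mass. Each has length $O(m^{-2/3})$. Eigenvalue rigidity [2, Theorem 2.10], which applies at both edges because $\gamma\ne1$, shows that with probability tending to one every $\lambda_i$ lies within $m^{-2/3+\varepsilon/2}$ of the $i$th interval.

Near the support, $\log g$ is $CL$-Lipschitz. On this event, therefore,

$$\frac1n\sum_ig(\lambda_i)=(1+o(1))\bar{\mathcal E}_L,\qquad\max_ig(\lambda_i)\le C\rho^{2L}.$$

Given the spectrum, the numerator has relative variance at most $2\max_ig(\lambda_i)/\sum_ig(\lambda_i)\le CL^{3/2}/m\to0$. This proves part 3. $\square$

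## 6 Example: Stochastic Gradient Descent

The concluding section of [1] singles out stochastic gradient descent with $L$ of order $m$. For one pass over least squares data, the effect of the drift can be computed in closed form.

Take a single centered class and number the samples from zero. Let $\omega(l)=(m/n)\,p_l(l)\,e_l$ and $\theta(l+1)=\theta(l)-\eta q(l)$, with $\|\theta(0)\|=1$. In (6), $Q_l$ then projects onto the first $l+1$ coordinates, and

$$\theta(l+1)=\theta(l)-\frac\eta n\,(x_l+\tau P_lZe_l)\,x_l^\top\theta(l).$$

The Gaussian vectors $x_l$ and $Ze_l$ are independent of $\theta(0),\dots,\theta(l)$. The process is therefore regular, so Proposition 1 applies. Moreover,

$$\mathbb E\|\theta(l+1)\|^2=\Big(1-\frac{2\eta}n+\frac{\eta^2}{n^2}\big[n+2+\tau^2\min(l+1,n)\big]\Big)\,\mathbb E\|\theta(l)\|^2 .$$

For $1\le T<1/\gamma$, it follows that

$$\log\mathbb E\|\theta(\lfloor Tn\rfloor)\|^2\to-\eta(2-\eta)T+(1+z^2)\,\eta^2\big(T-\tfrac12\big).$$

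The true dynamics has only the first term. Its mean squared error decreases for $\eta<2$, whereas that of the surrogate grows for $\eta>2/(2+z^2)$. For every $\eta\in(1,2)$ and every real $z$, the surrogate reports instability for a stable algorithm.

## 7 Literature review

**Gaussian Comparison.** The closest work is [1], from which we take the processes (4) and (5) and their equality in law. It gives neither a rate nor a lower bound for the effect of the perturbation. Bosch [4] obtains rates and long-time results with a different auxiliary process, whose kernels are frozen at their DMF values.

Reeves [15] couples first-order methods on a symmetric Gaussian matrix to their state evolution. His coupling identity contains an independent Gaussian matrix acting on the span of the queries, which is the symmetric analogue of the extra term in (6). He also gives Wasserstein lower bounds and an example where the error grows exponentially with time. Those bounds concern state evolution with deterministic kernels. Theorem 1 finds a failure of the surrogate with random kernels at times when the deterministic prediction is still correct. We know of no earlier lower bound for this surrogate.

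**Random Matrices and Iterative Algorithms.** Marchenko–Pastur predictions for a fixed number of gradient steps appear in [12], and the bidiagonal model is applied to Krylov methods in [13]. The time scale $m^{2/3}$ is known for the power method [7]. Part 3 of Theorem 1 is a routine consequence of rigidity and is included as the benchmark for part 1.

We also use the genus expansion [14] and Bolthausen's conditioning argument [3]. The martingale in Appendix B is a variant of the method of mixtures [8].

## 8 Concluding remarks

The comparison theorem is exact for every $L$, but its perturbation changes the dataset by an amount that accumulates over time. This limits the surrogate to $m^{2/5}$ steps for the relative least squares loss, and to $o(m)$ steps in $d_{\rm BL}$ even for strongly convex problems.

Our results do not contradict the continuation claim of [1]. Indeed, by (9), $H$ is a polynomial in $1+z^2$ whose constant term is the true mean loss. Our bounds apply to methods that evaluate the surrogate at real parameters. They do not apply to symbolic substitution of $z^2=-1$, or to exact simulation by Gaussian conditioning [11].

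Theorems 1 and 3 concern the limit $\sigma\to0$ at fixed dimensions, and only Theorem 2 is uniform in $\sigma$. We have not determined the horizon for $\gamma=1$ or for critically tuned momentum, where the edge behavior changes.

## Appendix A: Proofs of Proposition 1 and Lemma 1

Both proofs use a standard fact. Suppose that a standard Gaussian array is read along orthonormal directions, each chosen from the values already read and from independent information. Then the values read are independent standard Gaussians, and the unread component is standard Gaussian on the orthogonal complement.

### A.1 Proof of Proposition 1

Run (6), and let $u_k^0$ (for $k<n$) and $v_j^{y,0}$ (for $j<m_y$) be the Gram–Schmidt vectors of its queries. Put $(\Gamma_y)_{kj}=(u^0_k)^\top Z_yv_j^{y,0}$, and fill any remaining entries with independent standard Gaussians.

The response $p(l)$ uses only the entries with $k\le l$ and $j<l$. The response $q(l)$ uses only those with $k,j\le l$. Each direction is determined before its entry is read. So the matrices $\Gamma_y$ are independent and standard Gaussian, and they are independent of $X$.

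Run (5) with the same $X$ and $\Gamma_y$. We show by induction along the order of the recursion that it converges almost surely to $\xi^z$ as $\sigma\to0$. Suppose that the queries made so far converge.

For $k<n$, regularity makes the limiting Gram matrix of $\theta(0),\dots,\theta(k)$ positive definite. Continuity of the Cholesky factor and (3) give $u_k\to u_k^0$ and $a_{kl}\to(u_k^0)^\top\theta(l)$. If an index $k\ge n$ occurs, the vectors $u_0^0,\dots,u_{n-1}^0$ already form a basis. The relations

$$\sum_ku_ku_k^\top\preceq I,\qquad\sum_ka_{kl}^2=\|\theta(l)\|^2+\sigma^2$$

then force $u_k\to0$ and $a_{kl}\to0$ for $k\ge n$. The same argument applies to $v_j^y$ and $a^y_{jl}$. Substituting these limits into (5) gives the next response in (6), which completes the induction.

If the query maps are Lipschitz, then for $\sigma\le1$ these relations bound $\|\xi'_\phi\|$ by a fixed polynomial in the norms of the Gaussian arrays. Hence the moments converge. The comparison theorem transfers both conclusions to $\xi_\psi$. $\square$

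### A.2 Proof of Lemma 1

At each stage, condition on the products of $X$ with the query directions already answered, and on the entries of $\Gamma_y$ already read. Suppose that $l<n$ and that $\theta(l)$ has distance $a>0$ from the span of its predecessors. This holds for $l=0$.

The random part of $p(l)$ is

$$a\big[(I-Q_{l-1})\tilde X^\top u^0_l+\tau Q_{l-1}Z^\top u^0_l\big].$$

It is Gaussian with covariance $a^2(I+z^2Q_{l-1})$, so $p(l)$ has a conditional density. By the assumption on level sets and Fubini's theorem, $\omega(l)$ almost surely avoids any proper subspace determined before $p(l)$. In particular, every class span that is not yet full gains a dimension.

Now suppose that $l+1<n$. By (2) and (6), $\theta(l+1)$ leaves the current span exactly when $(I-P_l)X\omega(l)\ne0$. There are two cases.

- If $Q_{l-1}\ne I$, then $(I-Q_{l-1})\omega(l)\ne0$. The unread block $(I-P_l)\tilde X(I-Q_{l-1})$ gives $(I-P_l)X\omega(l)$ a Gaussian component of positive variance.
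- If $Q_{l-1}=I$, then $X$ is determined before $p(l)$. It has rank $n$ almost surely, so the kernel of $(I-P_l)X$ is a proper subspace, which $\omega(l)$ avoids.

This proves regularity through step $n-1$. If every $m_y\le n$, all spans are full by that step. $\square$

## Appendix B: Proof of Theorem 2

Fix a class $y$ with $m_y\ge m/|\mathcal Y|$, and write $v_j=v_j^y$. For a small constant $\varepsilon\le1/2$, chosen below, put

$$N=\Big\lfloor\frac L4\min\big(\gamma,|\mathcal Y|^{-1}\big)\Big\rfloor,\qquad l_0=\lceil\varepsilon N\rceil,\qquad r=\varepsilon\sqrt{N/m}.$$

Let $\mathcal S(r,\Lambda)$ be the set of trajectories satisfying

$$\|\theta(l)\|\le\Lambda\ \text{ and }\ \|p(l)\|\le\Lambda\sqrt m\quad(l\le N),\qquad\|\theta(l_0)\|\ge1/\Lambda,$$

$$\|\theta(N)-\theta(l_0)\|\le r,\qquad\|p(N)-p(l_0)\|\le r\sqrt m .$$

We show that the true dynamics lies well inside this set, while the surrogate is very unlikely to lie in it at all.

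### B.1 The Test Function

We have $\|X\|\le C_1\sqrt m$ except with probability $e^{-cm}$. On this event, the true update is a $(1-\eta\mu)$-contraction.

The norm of its fixed point is comparable to the norm of the gradient at the origin, by strong convexity and smoothness. That gradient is $m^{-1}\sum_i\omega(0,y_i)x_i$. It is Gaussian with bounded mean and covariance of order $I/m$, so its norm lies in $[c,C]$ with high probability.

If $L\ge C\log m$ with $C$ large in terms of $\varepsilon$, then $(1-\eta\mu)^{l_0}\le1/m$. Hence $\xi_\phi\in\mathcal S(r/2,\Lambda/2)$ with probability at least $1/2$, for a constant $\Lambda\ge2$ that does not depend on $\varepsilon$.

Write $\mathcal S=\mathcal S(r,\Lambda)$ and define $h(\xi)=\min(1,\operatorname{dist}(\xi,\mathcal S^c))$. By (2), each $\theta(l)$ is a $1/\mu$-Lipschitz function of $\xi$. So $h\ge cr$ on $\mathcal S(r/2,\Lambda/2)$, which gives the first inequality in (8).

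For the second, it suffices to prove $\Pr(\xi_\psi\in\mathcal S)\le e^{-cL}$. By the comparison theorem, we may use either (4) or (5) for any event determined by the trajectory.

In (5), $p(N)-p(l_0)$ is $\sigma\mathbf V(N)$ plus an independent vector. If $\sigma\ge2r$, Anderson's inequality bounds the probability of $\mathcal S$ by $\Pr(\|\mathbf V(N)\|\le\sqrt m/2)\le e^{-cm}$. From now on we assume $\sigma<2r\le1$.

### B.2 Linearly Many Directions Are Explored

The regularization can make the vectors $v_j$ short. We show that it cannot do so on average. We work with (4) and take $l<N$.

The query $\theta(l+1)$ contains the term $-\eta a^y_{ll}\mathbf g_l^y/\sqrt m$. The vector $\mathbf g^y_l$ is independent of $a^y_{ll}$, of the other terms and of the earlier queries. Those queries span at most $n/4$ dimensions. By (3), except with probability $e^{-cm}$,

$$a_{l+1,l+1}\ge\operatorname{dist}\big(\theta(l+1),\operatorname{span}_{k\le l}\theta(k)\big)\ge c\,a^y_{ll}.\tag{18}$$

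Similarly, $p_y(l)=\bar p+a_{ll}\mathbf h_l^y$, where $\mathbf h^y_l$ is independent of $\bar p$, of $a_{ll}$ and of the earlier queries. On $\mathcal S\cap\{\|\mathbf h_l^y\|\le2\sqrt m\}$, we have

$$a_{ll}\le\Lambda+1,\qquad\|\bar p\|\le(3\Lambda+2)\sqrt m .$$

Condition on any past that satisfies these two bounds. At least $m_y/2$ coordinates have $|\bar p_i|\le C$. For them, Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\omega_i(l)\ge a_{ll}^2\big(\mathbb E\,\partial_p\omega(p_i(l),y)\big)^2\ge c\,a_{ll}^2 .$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}_{k<l}\omega_y(k)$. The coordinates of $\omega_y(l)$ are conditionally independent, and $l\le m_y/4$. Therefore

$$\mathbb E\|\Pi\omega_y(l)\|^2\ge\sum_i\Pi_{ii}\operatorname{Var}\omega_i(l)\ge c\,a_{ll}^2\,(m_y/2-l)\ge c\,a_{ll}^2m.$$

The norm on the left is a $C_0a_{ll}$-Lipschitz function of $\mathbf h_l^y$. By Gaussian concentration and (3), except with probability $e^{-cm}$,

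$$a^y_{ll}\|v_l\|\ge\|\Pi\omega_y(l)\|/\sqrt m\ge c\,a_{ll}.\tag{19}$$

Combining (18) and (19) gives $\|v_l\|\ge c\,a_{ll}/a_{l+1,l+1}$. The diagonal entries may be arbitrarily small, but their ratios telescope:

$$\prod_{l<N}\|v_l\|\ge c^N\frac{a_{00}}{a_{NN}}\ge\frac{c^N}{\Lambda+1}.$$

By the inequality of arithmetic and geometric means, $\sum_{l<N}\|v_l\|^2\ge c_2N$. The constant $c_2$ does not depend on $\varepsilon$, $\sigma$ or $z$.

Take $\varepsilon\le c_2/4$, and recall that $\|v_j\|\le1$. On $\mathcal S$, outside an event of probability $Cme^{-cm}$, we obtain

$$\operatorname{tr}\Sigma\ge c_2N/2,\qquad\text{where}\quad\Sigma=\sum_{l_0\le j<N}v_jv_j^\top .\tag{20}$$

This is a statement about the trajectory, so it also holds for (5).

### B.3 Exploration Forces Motion

We now work with (5). Let $\mathbf a_l$ be column $l$ of $A$, and let $\Gamma^j$ be column $j$ of $\Gamma_y$. Put

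$$\zeta_j=\frac{\langle\Gamma^j,\mathbf a_{l_0}\rangle}{\|\mathbf a_{l_0}\|},\qquad Y=\sum_{l_0\le j<N}\zeta_jv_j.$$

Then

$$\begin{aligned}
p_y(N)-p_y(l_0)={}&\tau\|\mathbf a_{l_0}\|\,Y+\tau\sum_{j<N}v_j\langle\Gamma^j,\mathbf a_N-\mathbf a_{l_0}\rangle\\
&+X_y^\top\big(\theta(N)-\theta(l_0)\big)+\sigma\big(\mathbf V_y(N)-\mathbf V_y(l_0)\big).
\end{aligned}\tag{21}$$

Condition on all arrays other than $\Gamma_y$, and reveal the columns of $\Gamma_y$ in order. For $j\ge l_0$, the vectors $\mathbf a_{l_0}$ and $v_j$ are determined before $\Gamma^j$ is revealed. Hence $\zeta_j$ is conditionally standard Gaussian.

Let $Y_j$ and $\Sigma_j$ be the partial sums of $Y$ and $\Sigma$ over indices below $j$. By (3), $\Sigma_j\preceq I$. By Gaussian convolution, the density of $N(0,2I-\Sigma_j)$ evaluated at $Y_j$ is a martingale. Dividing by its initial value gives

$$1=\mathbb E\Big[\det(I-\Sigma/2)^{-1/2}\,e^{-Y^\top(2I-\Sigma)^{-1}Y/2}\Big]\ge\mathbb E\,e^{\operatorname{tr}\Sigma/4-\|Y\|^2/2}.$$

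So (20) implies $\|Y\|^2\ge c_2N/8$, except with probability $e^{-c_2N/16}$.

Outside a further event of probability $e^{-cN}$, we have $\|X\|\le C_1\sqrt m$, both vectors $\mathbf V_y$ in (21) have norm at most $2\sqrt m$, and the leading $(N+1)\times(N+1)$ block of $\Gamma_y$ has norm at most $4\sqrt N$. On $\mathcal S$, we also have

$$\|\mathbf a_{l_0}\|\ge1/\Lambda,\qquad\|\mathbf a_N-\mathbf a_{l_0}\|^2=\|\theta(N)-\theta(l_0)\|^2+2\sigma^2\le9r^2 .$$

Together with (3) and (21), these bounds give

$$(C_1+9)\,r\sqrt m\ \ge\ \tau\sqrt N\,\Big(\frac{\sqrt{c_2/8}}{\Lambda}-12r\Big).$$

But $r\sqrt m=\varepsilon\sqrt N$, $r\le\varepsilon$ and $\tau\ge1$. The inequality is therefore false for a small enough constant $\varepsilon$. So $\mathcal S$ is contained in the exceptional events, and (8) follows.

### B.4 The Upper Bound

Run (1) and (5) with the same $X$, and put $\Delta=\sigma+\tau\max_y\|\Gamma_y\|/\sqrt m$. Then $\mathbb E\Delta\le\sigma+C\tau\sqrt{L/m}$. Except with probability $Cme^{-cm}$, we have $\|X\|\le C_1\sqrt m$, and all $\mathbf U^y(l)$ and $\mathbf V(l)$ have norm at most $C\sqrt m$.

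On this event, the true iterates are bounded. If also $\Delta\le1$, then (3) bounds the extra terms of (5), in $q(l)$ and in $p(l)/\sqrt m$, by $C\Delta(1+\|\theta(l)\|)$. The distance $d_l$ between the two iterates therefore satisfies

$$d_{l+1}\le(1-\eta\mu)d_l+C\Delta(1+d_l),\qquad d_0=0 .$$

For $\Delta\le c$, this gives $d_l\le C\Delta$ at every step, and hence $\|\xi'_\phi-\xi_\phi\|\le C\Delta$. Thus $\min(1,\|\xi'_\phi-\xi_\phi\|)\le C\Delta$ on the whole event. Taking expectations and applying the comparison theorem completes the proof. $\square$
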